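# The Best Efficiency Index of Tame Iterative Formulas in f and f′ for Roots of Unknown Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study iterative formulas without memory that are not given the multiplicity of the root and are tame, that is, definable in the real exponential field. This allows arithmetic, comparisons, radicals, exp and log, but not rounding. A tame formula using $n$ values of $f$ or $f'$, in any pattern, has order at most $\lambda^n$ at all but finitely many multiplicities, where $\lambda=1.7548\ldots$ is the real root of $\lambda(\lambda-1)^2=1$. For $n\ge3$, an explicit formula has order at least $\lambda^{n-2}$ at every multiplicity. With higher derivatives we obtain the bound $1.97^n$, which is not claimed to be sharp. For tame formulas using the three values of Sha and Tan, the best orders are 4 at simple roots and 2 at all large multiplicities.

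**Keywords:** Nonlinear equations, unknown multiplicity, maximal order, efficiency index.

## 1 Introduction

Let $\alpha$ be a root of a real analytic equation $f(x)=0$, with a multiplicity $m$ that is not known. Sha and Tan [1] proposed the formula
$$\Phi(x)=x-\frac{\big(\tfrac32f'(x)-\tfrac12f'(\phi(x))\big)f(x)}{\tau(x)f(x)^2+f'(x)^2},\tag{1}$$
where $\tau>0$ and $\phi$ is an auxiliary iteration such as Newton's. It does not contain $m$, and it converges cubically for $m=1$ and linearly for $m\ge2$. We ask how fast a formula that does not contain $m$ can be.

The classical remedy is to work with $f/f'$ or to estimate $m$ along the way [2–5]. Each value of $f/f'$ costs two evaluations, so applying the Kung–Traub methods [6] to it gives an efficiency index $(\text{order})^{1/n}$ below $\sqrt2$. At simple roots, $n$ evaluations give order at most $2^{n-1}$. Woźniakowski [7] proved this for Hermitian information, where every derivative comes with all lower ones at the same point, and Colbrook [8] proved it in general. We know of no smaller published bound for unknown multiplicity. The main difficulty is an unpaired value such as $f'(\phi(x))$ in (1), because special positions of such points raise the order [9, 10].

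A *formula with $n$ evaluations* starts from $x$. For $i=1,\dots,n$ it chooses a point $y_i$ and an integer $k_i\ge0$ from $x,d_1,\dots,d_{i-1}$, and receives $d_i=f^{(k_i)}(y_i)$. It returns a number $\Phi(x)$ determined by $x,d_1,\dots,d_n$.

The formula is *tame* if all these rules are definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$. Rules are extended by zero where undefined. Every loop-free program using arithmetic, comparisons, powers, exp and log is tame. An example is (1) with Newton's $\phi$ and $\tau=\cosh$, the choice made in [1].

The *order* $p(m)$ is the supremum of the $p$ such that, for every $f$ analytic near a root $\alpha$ of multiplicity $m$,
$$y_i\to\alpha\quad(1\le i\le n),\qquad \Phi(x)-\alpha=O(|x-\alpha|^p)\qquad\text{as }x\to\alpha .$$
We put $p(m)=0$ if there is no such $p$. The first condition is needed because $f$ may be given only on an arbitrarily small interval.

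Section 2 proves the upper bounds (Theorem 7), gives the matching construction (Theorem 8) and treats the three values in (1) (Theorem 9). Section 3 tabulates the orders. The idea of varying $f$ while keeping its observed values comes from [7, 11].

## 2 The main results

We use the following consequences of Wilkie's theorem [12]; see [13].

**Lemma 1.** *(i) A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of $\varepsilon$ has a limit in $[-\infty,\infty]$ as $\varepsilon\to0^+$.*

*(ii) A definable set has nowhere dense boundary. A definable map on an open set is $C^1$, with locally constant rank, on a dense open definable subset.*

*(iii) If, for each $\theta$ in a nonempty open set, a definable set contains $(\theta,\varepsilon)$ for all small $\varepsilon>0$, then it contains $V\times(0,\delta)$ for some open box $V$ and some $\delta>0$.*

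"Generic" will mean outside a meagre set. By (i)–(iii), a dense open definable set of pairs $(\theta,\varepsilon)$ contains, for generic $\theta$, all pairs with $\varepsilon$ small.

**Lemma 2.** *Let $G(\theta,\varepsilon)$ be definable. For generic $\theta$ and every rational $p$, if $G=o(\varepsilon^p)$, then $\partial_\theta G=o(\varepsilon^p)$ and $\partial_\varepsilon G=o(\varepsilon^{p-1})$.*

**Proof.** Fix $p$ and put $H=G/\varepsilon^p$. By (ii), it suffices to work in the interior of the set of $\theta$ where $H\to0$. Suppose that $\partial H/\partial\theta_l$ fails to tend to zero on a nonmeagre subset. By Lemma 1, one of $\pm\partial H/\partial\theta_l$ then exceeds a positive constant on some $V\times(0,\delta)$. So $H$ cannot tend to zero at two points of $V$ differing only in $\theta_l$, a contradiction. Finally, $\varepsilon\,\partial_\varepsilon H$ has a limit, which is zero because $H$ is bounded. ∎

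Fix a tame formula. By (i), its $k_i$ are bounded by some $K$. Let $\sigma$ be the constant 1 or the sign function. We apply the formula to
$$f_\theta(t)=\sigma(z)|z|^mh(z),\qquad z=t-\alpha,\qquad\theta=(\alpha,m,h),$$
where $m>K+1$ is *real* and $h$ is a polynomial of degree at most $n^2$ with $h(0)\ne0$. Start at $x=\alpha+\varepsilon$, and put
$$y_{n+1}=\Phi(x),\qquad z_i=y_i-\alpha,\qquad q_i=\lim_{\varepsilon\to0^+}\frac{\log|z_i|}{\log\varepsilon}.$$
We set $q_i=\infty$ if $z_i=0$ for small $\varepsilon$.

The derivative of $f_\theta$ in a direction $X=(\delta\alpha,\delta m,\delta h)$ is $\sigma|z|^mv$, where
$$v=-\delta\alpha\,(mh/z+h')+\delta m\,h\log|z|+\delta h .$$
Every function $v=a/z+b\,h\log|z|+(\text{polynomial of degree}\le n^2)$ arises in this way. Here $\delta\alpha=-a/(mh(0))$, $\delta m=b$, and $|X|$ is comparable with the largest coefficient. We call $X$ *invisible* to evaluation $i$ if $(|z|^mv)^{(k_i)}(z_i)=0$.

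**Lemma 3.** *Suppose that $p(m)>P>0$ for infinitely many integers $m$. For a suitable $\sigma$ there is a nonempty open set of $\theta$ on which $z_1,\dots,z_n\to0$ and $q_{n+1}>P$.*

*For generic $\theta$ in this set the following holds. Let $q_1,\dots,q_j$ be finite. If, along a sequence $\varepsilon\to0$, there are $X\ne0$ invisible to the first $j$ evaluations with $|\delta\alpha|\ge\varepsilon^{A+o(1)}|X|$, then $q_{j+1}\le\max(1,A)$.*

**Proof.** Infinitely many of the integers have the same parity. Choose $\sigma$ so that $f_\theta=z^mh$ for them. The set of real $m$ for which $z_1,\dots,z_n\to0$ and $q_{n+1}>P$ for all $(\alpha,h)$ is definable and unbounded. It therefore contains a half-line.

For generic $\theta$ and small $\varepsilon$, the following hold near $(\theta,\varepsilon)$: the $k_i$ are constant, the $y_i$ and $d_i$ are $C^1$, and each map $M_i=(x,d_1,\dots,d_i)$ has constant rank. Differentiate in the direction $X$ with $\delta\varepsilon=-\delta\alpha$, so that $x$ is stationary.

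If $M_{i-1}$ is stationary, the direction is tangent to a fibre of $M_{i-1}$, by the constant rank theorem. Since $y_i$ is constant on that fibre, it is stationary. For $i\le j$, invisibility then makes $d_i$ stationary. By induction $y_{j+1}$ is stationary, so
$$-\delta\alpha=\partial_\theta z_{j+1}\cdot X-\partial_\varepsilon z_{j+1}\,\delta\alpha .$$
If some rational $p$ satisfied $\max(1,A)<p<q_{j+1}$, Lemma 2 would give $|\delta\alpha|=o(\varepsilon^p)|X|$, a contradiction. ∎

Now fix such a $\theta$, suppose that $q_1,\dots,q_n$ are finite, and discard repeated evaluations. Two evaluations belong to the same *cluster* if $|z_i/z_l|$ has a finite nonzero limit. The *radius* $\rho$ of a cluster is $|z_i|$ for one chosen member, and its *exponent* is the common value of the $q_i$.

In the variable $\zeta=z/\rho$, a cluster of size $r$ spans an $r$-dimensional space of functionals
$$v\mapsto(|\zeta|^mv)^{(k_i)}(\zeta_i),\qquad\zeta_i=z_i/\rho .$$
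Along a sequence $\varepsilon\to0$, this space has a basis converging to $r$ independent functionals, each a combination of derivatives at one nonzero point. To see this, treat each group of nodes with a common limit separately. Express its functionals through the Newton divided differences at its nodes, each repeated $k_i+1$ times. Choose a basis with orthonormal coefficient vectors and pass to a subsequence.

Let $U$ be the span of the limits. It contains the limit of every convergent combination of the original functionals. We use one sequence for all clusters.

We say that a cluster has *type* $(N_0,N_1,N_2)$ if no nonzero $\Lambda\in U$ annihilates all the functions in any one of these lists:

- (a) $\log|\zeta|,\,1,\,\zeta,\dots,\zeta^{N_0-1}$;
- (b) $1,\,\zeta,\dots,\zeta^{N_1}$;
- (c) $\zeta^{t+1},\dots,\zeta^{t+N_2}$, where $t\ge0$ is any integer.

**Lemma 4.** *A cluster of size $r$ has one of the following types.*

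| size | orders $k_i$ | type |
|---|---|---|
| $r=1$ | any | $(1,0,1)$ |
| $r=2$ | any | $(2,1,2)$, $(1,2,2)$ or $(1,1,3)$ |
| $r=3$ | 0 or 1 | $(4,3,4)$, $(2,4,5)$ or $(3,2,5)$ |
| $r\ge4$ | 0 or 1 | $(N,N-1,N)$ with $N=2r-1$ |
| $r\ge3$ | any | $(N,N-1,N)$ with $N=r(r+1)/2$ |

**Proof.** Write $(s)_k=s(s-1)\cdots(s-k+1)$. Up to a factor independent of $j$, functional $i$ sends $\zeta^j$ to $(m+j)_{k_i}\zeta_i^j$. Let $k=\min k_i$ and $D=\sum(1+k_i-k)$.

The sequence $\Lambda(\zeta^j)/(m+j)_k$ satisfies the linear recurrence with characteristic polynomial $\prod(T-\zeta_i)^{1+k_i-k}$. This remains true in the limit, where the roots are still nonzero. So if $\Lambda\in U$ annihilates $D$ consecutive monomials, it annihilates all polynomials and is zero. Hence $(D,D-1,D)$ is a type.

Increasing an entry of a type gives another type. This proves the first four rows, except in the next two cases. In these cases $\zeta_i$ denotes the limiting node.

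*Two nodes with $k_1>k_2$.* The space $U$ is spanned by the two limiting functionals. The function
$$\gamma(s)=\log\frac{(m+s)_{k_1}|\zeta_1|^s}{(m+s)_{k_2}|\zeta_2|^s}$$
is strictly concave for $s\ge0$. A nonzero $\Lambda$ can annihilate $1$ and $\log|\zeta|$ only if $\gamma'(0)=0$. It can annihilate $\zeta^j$ and $\zeta^{j+1}$ only if $\gamma(j)=\gamma(j+1)$. At most one of these equations holds. The type is $(2,1,2)$ if $\gamma'(0)=0$, it is $(1,2,2)$ if $\gamma(0)=\gamma(1)$, and it is $(1,1,3)$ otherwise.

*Three nodes with orders $0,1,1$.* Here $D=5$. Rescale and reflect so that $\zeta_1=1$. Put $w=mv+\zeta v'$ and $\omega=(\zeta-\zeta_2)(\zeta-\zeta_3)$. The elements of $U$ are
$$\Lambda(v)=c\int_0^1\zeta^{m-1}w\,d\zeta-Q(w),$$
where $Q$ combines $w(\zeta_2)$ and $w(\zeta_3)$, or $w(\zeta_2)$ and $w'(\zeta_2)$ if these nodes coincide. The map $v\mapsto w$ multiplies each monomial by a nonzero number.

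If $\Lambda\ne0$ annihilates two consecutive monomials, then $c\ne0$. Thus, up to a factor, exactly one element $\Lambda_0$ annihilates $1$ and $\zeta$. If $\Lambda_0(\log|\zeta|)\neq0$, the type is $(2,4,5)$. If $\Lambda_0(\zeta^2)\ne0$, the type is $(3,2,5)$.

Suppose that both values vanish. If also $\Lambda_0(\zeta^3)=0$, then $Q/c$ is the two-point Gauss rule for the weight $\zeta^{m-1}$ on $(0,1)$. Its error on $w=m\log\zeta+1$ is nonzero, since $w^{(4)}<0$. This contradiction shows that we may take $N_0=4$ and $N_1=3$.

If a nonzero $\Lambda$ annihilates $\zeta^j,\zeta^{j+1},\zeta^{j+2}$, then $\int_0^1\zeta^{m-1+j}\omega\,d\zeta=0$. This integral is a nonzero rational function of $j$ with at most two zeros, and $j=0$ is one of them. Annihilating $\zeta^{t+1},\dots,\zeta^{t+4}$ would give two more. So we may take $N_2=4$.

*The last row.* We use a discrete form of the usual Wronskian count [14]. For a basis $\Lambda_1,\dots,\Lambda_r$, consider $\det[\Lambda_a(\zeta^{j+b})]$, with $0\le b<r$. For $s=m+j$,
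$$(s+b)_{k_i}=\frac{\Gamma(s+b+1)}{\Gamma(s+r-k_i)}\,(s+r-1-k_i)_{r-1-b}.$$
So the determinant is the product of nonzero Gamma factors, $(\prod\zeta_i)^j$, and a polynomial in $j$ of degree at most $r(r-1)/2$. This form persists in the limit.

The limiting polynomial is not zero. Indeed, in the limit $\Lambda_a(\zeta^j)=P_a(j)\xi_a^j$ with polynomials $P_a$ and numbers $\xi_a\ne0$, and these $r$ sequences are independent on every tail. If $\det[P_a(j+b)\xi_a^b]$ vanished identically, they would all satisfy one nontrivial recurrence of order less than $r$ with polynomial coefficients. This is impossible for large $j$.

Hence the determinant is nonzero for at least one of any $r(r-1)/2+1$ consecutive values of $j$. These determinants involve $r(r+1)/2$ consecutive monomials. ∎

**Lemma 5.** *Take clusters with radii $\rho_1\ll\dots\ll\rho_c$. Let $n_d$ be the entry $N_0$, $N_1$ or $N_2$ of the type of cluster $d$, according as clusters $1,\dots,d-1$ together contain no evaluation, exactly one, or more. Along a sequence $\varepsilon\to0$ there are $X\ne0$, invisible to all these clusters, with*
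$$|\delta\alpha|\ge\varepsilon^{o(1)}\rho_1^{n_1}\cdots\rho_c^{n_c}\,|X| .$$

**Proof.** Put $t_d=n_1+\dots+n_d-1$, so that $t_0=-1$. Put $L_d=\log(\rho_{d+1}/\rho_d)$, which tends to infinity, and
$$W_1=1,\qquad W_{d+1}=W_dL_d(\rho_{d+1}/\rho_d)^{t_d}.$$
Let block $d$ consist of the functions $W_d(z/\rho_d)^j$ with $t_{d-1}<j\le t_d$.

We add one function, $g=h(z)\log|z/\rho_1|-\kappa$. If cluster 1 has size at least two, take $\kappa=0$ and put $g$ in block 1. Otherwise choose $\kappa=O(1)$ so that the single functional of cluster 1 annihilates $g$, and put $g$ in block 2, omitting it if $c=1$.

Form a matrix with one column for each of these functions $v$. The rows for cluster $e$ apply its convergent basis to $v(\rho_e\zeta)/W_e$.

A monomial of block $d$ becomes $\zeta^j$ on cluster $d$. On another cluster $e$ it becomes $\zeta^j$ times
$$\prod_{l=e}^{d-1}L_l\Big(\frac{\rho_l}{\rho_{l+1}}\Big)^{j-t_l}\quad(e<d),\qquad\prod_{l=d}^{e-1}L_l^{-1}\Big(\frac{\rho_l}{\rho_{l+1}}\Big)^{t_l-j}\quad(e>d).$$
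Both factors tend to zero.

On the cluster of its own block, the rescaled $g$ tends to $h(0)\log|\zeta|$ in the first case and to $h(0)$ in the second. This convergence holds with all derivatives near the nodes. The entries of $g$ on later clusters are bounded, since $L_1+\dots+L_{e-1}\le W_e$ for small $\varepsilon$.

Along a subsequence, the matrix therefore converges to a block triangular matrix. Its diagonal blocks have full row rank, by (a), (b) and (c). The column belonging to $\rho_1/z$ is bounded. Hence there is an invisible function
$$v=\rho_1/z+(\text{a combination of the block functions with bounded coefficients}).$$
For this function $|\delta\alpha|$ is comparable with $\rho_1$. Moreover,
$$W_d\rho_d^{-t_d}=L_1\cdots L_{d-1}\,\rho_1\prod_{l\le d}\rho_l^{-n_l},$$
and all the logarithms are $O(|\log\varepsilon|)$. Since $n_1\ge1$, we get $|X|\le\varepsilon^{o(1)}\rho_1\prod_{l\le c}\rho_l^{-n_l}$. ∎

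Associate with a cluster the linear map
$$(A,B,C)\mapsto\begin{cases}S(A,B,C)=(A+B,\;C,\;C+A),&r=1,\\(C+N_0A,\;C+N_1A,\;C+N_2A),&r\ge2.\end{cases}\tag{2}$$
We bound products of these maps with an invariant polytope, a standard device for joint spectral radii [15].

**Lemma 6.** *Start from $(1,0,1)$ and apply maps (2) whose sizes sum to at most $n$. If their types come from the first four rows of Lemma 4, the result has $A\le\lambda^n$. If all rows are allowed, it has $A\le1.97^n$.*

**Proof.** The starting point lies in the cone of nonnegative triples with
$$\max(A,B)\le C\le\min(2A,\,A+B).$$
The map $S$ preserves this cone. So do the other maps, since each listed type satisfies $\max(N_0,N_1)\le N_2\le1+\min(2N_0,N_0+N_1)$.

Let $\mu=\sqrt\lambda=1.324717\ldots$, so that $\mu^3=\mu+1$. Let $\Psi$ be the maximum of
$$\Psi_1=A+\mu^{-2}B+\mu^{-1}C,\qquad\Psi_2=\mu A+\mu^{-1}C,\qquad\Psi_3=(\mu^{-1}+\mu^{-3})A+\mu^{-1}B+\mu^{-3}C .$$
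We show that, on the cone, a map of size $r$ from the first four rows multiplies $\Psi$ by at most $\lambda^r$.

For $r=1$ we have $\Psi_1\circ S=\lambda\Psi_1$ and $\Psi_2\circ S=\lambda\Psi_3$. Also
$$\lambda\Psi_1-\Psi_3\circ S\ge0.139(A+C)-0.186B\ge0,$$
because $A+C\ge\frac32B$.

For $r\ge2$ we show that $\Psi(\text{image})\le\lambda^r\Psi_2$. Both sides depend only on $(A,C)$. By convexity it suffices to check $(A,C)=(1,1)$ and $(1,2)$.

For the type $(2,1,2)$, the identity $\Psi_1(\text{image})=\lambda^2\Psi_2$ holds exactly. Its values at the two points are $6.404\ldots$ and $8.729\ldots$, while $\Psi_2$ and $\Psi_3$ of the images are at most $6.356$ and $8.726$, respectively. The other small types give the following bounds.

| type | $\Psi(\text{image})$ is at most | $\lambda^r\Psi_2$ is at least |
|---|---|---|
| $(1,2,2)$ | 5.98, 8.30 | 6.40, 8.72 |
| $(1,1,3)$ | 6.16, 8.49 | 6.40, 8.72 |
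| $(4,3,4)$ | 11.10, 13.47 | 11.23, 15.31 |
| $(2,4,5)$ | 10.38, 12.71 | 11.23, 15.31 |
| $(3,2,5)$ | 10.24, 12.57 | 11.23, 15.31 |

For a type $(N,N-1,N)$ with $N\ge2$,
$$\Psi(\text{image})\le2.371\,(C+NA)\le1.15\,(N+1)\Psi_2 .$$
When $N=2r-1$ and $r\ge4$, the factor is $2.3r\le\lambda^r$.

In the last row of Lemma 4, this factor is at most $1.97^r$ for $r\ge4$. For $r=3$ the two images are $(7,6,7)$ and $(8,7,8)$, and direct evaluation gives a factor below $7.62<1.97^3$.

Finally, $\Psi(1,0,1)=\mu+\mu^{-1}$, and $(\mu+\mu^{-1})A\le\Psi_2\le\Psi$ on the cone. ∎

We can now prove the bounds on the order.

**Theorem 7.** *A tame formula with $n$ evaluations of $f$ or $f'$ has $p(m)\le\lambda^n$ for all but finitely many $m$. A tame formula with $n$ evaluations of derivatives of any orders has $p(m)\le1.97^n$ for all but finitely many $m$.*

**Proof.** Let $P$ be the stated bound. Suppose that it is exceeded for infinitely many $m$, and take a generic $\theta$ from Lemma 3. Regard the first $y_j$ with $q_j>P$ as the output, and drop all evaluations from the $j$th onward. The remaining nodes have finite exponents.

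Number the clusters from the outermost to the innermost, with exponents $e_1\le\dots\le e_J$. Let $e_{J+1}>P$ be the exponent of the output. Starting from $A_0=B_0=C_0=0$, use the size $r$ and type of cluster $c$ to define
$$B_c=C_{c-1}+N_1e_c,\qquad C_c=C_{c-1}+N_2e_c,\qquad A_c=\begin{cases}B_{c-1}+e_c,&r=1,\\C_{c-1}+N_0e_c,&r\ge2.\end{cases}$$
Lemma 5, applied to clusters $c,c-1,\dots,1$, gives directions invisible to them with $|\delta\alpha|\ge\varepsilon^{A_c+o(1)}|X|$. For $c=0$, take $X=(1,0,0)$.

Consider the first point chosen by the formula whose exponent is at least $e_{c+1}$. All earlier evaluations lie in clusters $1,\dots,c$. Lemma 3 therefore gives
$$e_{c+1}\le\max(1,A_c)\qquad(0\le c\le J).$$
By induction, $(\max(1,A_c),B_c,C_c)$ is bounded componentwise by the image of $(1,0,1)$ under the first $c$ maps (2). Lemma 6 now gives $e_{J+1}\le P$, a contradiction. ∎

To show that $\lambda$ is the right constant, define
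$$a_0=a_1=a_2=1,\qquad a_k=a_{k-1}+(a_0+\dots+a_{k-3})\quad(k\ge3).$$
Then $a_k=a_{k-1}+a_{k-2}+a_{k-4}$ for $k\ge4$. Since $\lambda^4=\lambda^3+\lambda^2+1$, induction gives $a_k\ge\lambda^{k-2}$.

**Theorem 8.** *For every $n\ge3$ there is a tame formula, using $n-1$ values of $f$ and one of $f'$, with $p(m)\ge a_n$ for every $m\ge1$.*

**Proof.** Put $u=f(x)/f'(x)$ and $L=|\log|u||$. Define
$$b_1=b_2=b_3=|u|,\qquad b_{k+1}=L^2b_k\,b_1\cdots b_{k-2}\quad(k\ge3).$$
Thus $b_{k+1}$ is $|u|^{a_k}$ times a power of $L$.

Take $y_1=y_2=x$ and $y_3=x+u|u|$. Let $\Delta_j$ and $F_j(\gamma)$ be the divided differences at $y_1,\dots,y_j$ of $\log|f(t)|$ and $\log|t-\gamma|$, respectively. Put $\beta_3=x+\Delta_2/(2\Delta_3)$. For $k=4,\dots,n$, put
$$y_k=\beta_{k-1}+b_k\operatorname{sgn}u,\qquad\omega=\prod_{i<k}(y_k-y_i),$$
$$T(\gamma)=y_k-(y_k-\gamma)\exp\Big\{\omega\Big[\frac{\Delta_k}{\Delta_{k-1}}F_{k-1}(\gamma)-F_k(\gamma)\Big]\Big\},\qquad\beta_k=T(T(T(\beta_{k-1}))).$$
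The output is $\beta_n$. We prove by induction that $\beta_k-\alpha=O(b_{k+1}/L)$. By symmetry we may assume that $x>\alpha$.

Write $z_i=y_i-\alpha$ and $\Pi_j=z_1\cdots z_j$. Since $\log|f(t)|-m\log|t-\alpha|$ is analytic, $\Delta_j=mF_j(\alpha)+O(1)$. In particular,
$$\Delta_2=m/z_1+O(1),\qquad\Delta_3=-m/(2z_1^2)+O(1/z_1).$$
So $\beta_3-\alpha=O(z_1^2)$, which starts the induction.

Let $k\ge4$. By the induction hypothesis, $z_i$ is positive and comparable with $b_i$ for $i\le k$. To the left of the nodes, $F_j'(\gamma)=(-1)^j/\prod_{i\le j}(y_i-\gamma)$. Hence, for $2\le j\le k$,
$$\frac{c}{\Pi_{j-1}}\le|F_j(\alpha)|=\int_0^\infty\frac{ds}{\prod_{i\le j}(z_i+s)}\le\frac{c'L}{\Pi_{j-1}}$$
with positive constants $c,c'$. For the lower bound integrate over $[0,z_j]$, and for the upper bound split the integral at 1.

For $|\gamma-\alpha|\le z_k/2$, let $E(\gamma)=\log\big((y_k-T(\gamma))/z_k\big)$. Newton's interpolation formula gives
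$$E(\gamma)=\omega\frac{\Delta_k}{\Delta_{k-1}}F_{k-1}(\gamma)+\sum_{j<k}F_j(\gamma)\prod_{i<j}(y_k-y_i)-\log z_k .$$
Since $\omega=O(\Pi_{k-1})$, we obtain $E'(\gamma)=O(L/z_{k-1})$. Also
$$E(\alpha)=\omega\,\frac{\Delta_kF_{k-1}(\alpha)-\Delta_{k-1}F_k(\alpha)}{\Delta_{k-1}}=O(L\Pi_{k-2}),$$
because the terms containing $m$ cancel in the numerator. Therefore
$$T(\gamma)-\alpha=z_k\big(1-e^{E(\gamma)}\big)=O(Lz_k\Pi_{k-2})+O(Lz_k/z_{k-1})\,|\gamma-\alpha| .$$

Here $Lz_k/z_{k-1}=O(L^3\Pi_{k-3})\to0$, so $T$ maps the interval into itself. The definition of the $b_i$ gives $\Pi_{k-3}=O(z_{k-2})$, and thus $(L^3\Pi_{k-3})^3=o(\Pi_{k-2})$. Three applications of $T$ leave an error $O(Lz_k\Pi_{k-2})=O(b_{k+1}/L)$. ∎

For the values used in (1) the answer is exact.

**Theorem 9.** *Consider tame formulas that use $f(x)$, $f'(x)$ and then one value $f'(y)$. Each has $p(1)\le4$, and $p(m)\le2$ for all but finitely many $m$. One of them has $p(1)=4$ and $p(m)\ge2$ for every $m\ge2$.*

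**Proof.** The bound $p(1)\le4$ is the case $n=3$ of Colbrook's bound $2^{n-1}$ [8, Theorem 1.1].

*The construction.* Put $u=f(x)/f'(x)$ and $t=f'(x-\frac23u)/f'(x)$. Then
$$t=\chi(m)+O(x-\alpha),\qquad\chi(m)=\Big(1-\frac2{3m}\Big)^{m-1}.$$
For real $m\ge1$ and $w=2/(3m)$,
$$(\log\chi)'=\log(1-w)+w\,\frac{1-3w/2}{1-w}<0 .$$
So $\chi$ has a smooth definable inverse, with $\chi(1)=1$ and $\chi(2)=2/3$. If $t>5/6$, use Jarratt's fourth-order step $x-u(3t+1)/(6t-2)$ [9]. Otherwise use $x-\chi^{-1}(t)u$. For $m\ge2$ its error is $O((x-\alpha)^2)$.

*The upper bound.* Suppose that $p(m)>2$ infinitely often, and take a generic $\theta$ from Lemma 3. The functions
$$v_1=\frac{(z-\varepsilon)^2}{\varepsilon z},\qquad v_2=h(z)\log|z/\varepsilon|-h(\varepsilon)\frac{z-\varepsilon}{\varepsilon}$$
give directions $X_1,X_2$ of norm $O(1/\varepsilon)$ that are invisible to $f(x)$ and $f'(x)$. Their values of $\delta\alpha$ are $-\varepsilon/(mh(0))$ and $0$.

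The direction $X_0=X_2+h(\varepsilon)X_1$ has norm $O(|\log\varepsilon|)$, with $\delta m=1$ and $\delta\alpha\sim-\varepsilon/m$. Thus $q_3\le1$.

Write $z_3=(1+\eta)\varepsilon$. If $\eta=0$ for small $\varepsilon$, then $X_0$ is invisible to all three evaluations, and $q_4\le1$. Otherwise let $\ell v=(v+zv'/m)(z_3)$, which represents the third evaluation. Then
$$\ell v_1=\frac{\eta((m+1)\eta+2)}{m(1+\eta)},$$
$$\ell v_2=\Big(h(z_3)+\frac{z_3h'(z_3)}m\Big)\log|1+\eta|-h(\varepsilon)\Big(1+\frac1m\Big)\eta+\frac{h(z_3)-h(\varepsilon)}m .$$
It suffices to prove $|\ell v_1/\ell v_2|\le\varepsilon^{o(1)}$. The direction $X_1-(\ell v_1/\ell v_2)X_2$ then gives $q_4\le2$, a contradiction.

If $\eta\to0$ or $|\eta|\to\infty$, both $|\ell v_1|$ and $|\ell v_2|$ are comparable with $|\eta|$. If $\eta\to-1$, then $|\ell v_2|\to\infty$, while $|\ell v_1|\le\varepsilon^{o(1)}$ because $q_3\le1$.

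For any other limit $\eta_0$, we have $\ell v_1=O(1)$ and $\ell v_2=-h(0)G+O(\varepsilon)$, where
$$G=(1+1/m)\eta-\log|1+\eta| .$$
We are done unless $G=o(\varepsilon^p)$ for some rational $p>0$. In that case, by Lemma 2, the derivative of $G$ along $X_0$ with $x$ fixed tends to zero.

In this direction $y-x=\eta\varepsilon$ is stationary, as in Lemma 3, so $\delta\eta\to-\eta_0/m$. The derivative of $G$ therefore tends to
$$-\frac{\eta_0}m\Big(1+\frac2m-\frac1{1+\eta_0}\Big).$$
This forces $1+\eta_0=m/(m+2)$. But then $G$ tends to $\log\frac{m+2}m-\frac1m-\frac1{m+2}$, which is negative by the trapezoidal inequality for $1/t$. This contradicts $G\to0$. ∎

Tameness cannot simply be dropped from Theorem 9. The quotient $\log|f|/\log|f/f'|$ tends to $m$ [3]. Rounding it would permit the fourth-order method of [16] for known multiplicity, which uses the same kind of three values.

Theorems 7 and 8 together give the following conclusion.

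**Corollary 10.** *Over all $n$ and all tame formulas with $n$ evaluations of $f$ or $f'$, the supremum of $(\inf_m p(m))^{1/n}$ is $\lambda=1.7548\ldots$. If derivatives of any orders are allowed, the supremum lies between $\lambda$ and $1.97$.*

## 3 Numerical results

The table compares the orders for $n$ values of $f$ or $f'$. Its entries are evaluated from the formulas above and do not come from floating-point experiments.

| $n$ | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|
| Kung–Traub method applied to $f/f'$ | 2 | 4 | 8 | 16 | 32 |
| Theorem 8, every multiplicity | 4 | 12 | 37 | 114 | 351 |
| Bound $\lambda^n$ of Theorem 7, rounded up | 9.5 | 29.3 | 90.0 | 277.0 | 853.1 |
| Optimal order at simple roots | 8 | 32 | 128 | 512 | 2048 |

For $n\ge6$, no tame formula in $f$ and $f'$ has the Kung–Traub order at infinitely many multiplicities, and the gap grows exponentially with $n$. The formula of Theorem 8 serves to prove sharpness. Its logarithmic factors delay the asymptotic regime, and we make no claim about its practical performance.

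Two questions remain open here: the exact maximal order for each $n$, and whether higher derivatives can raise the efficiency index above $\lambda$.
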